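# First-Order Sensitivity outside Codimension Two for Strongly Monotone Composite Variational Inequalities with Definable Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

All solutions of a variational inequality (VI) defined by a strongly monotone composite map $q+EG(E^Tx)$ share the same vector $E^Tx$. For linear constraints, Pang and Sun showed that this invariant is locally Lipschitz in $q$ and the right-hand side $b$, and they described its directional derivatives. Both properties can fail when the constraints are curved; this paper determines how large the set of failure can be. Suppose that $G$ is continuously differentiable, that the constraints are convex and definable in an o-minimal structure (semidefinite constraints, for example), and that a Slater condition and a recession condition hold. Then the invariant is locally Lipschitz and directionally differentiable outside a closed set of codimension at least two, even though the solutions may jump across hypersurfaces. At each remaining parameter, either the solution and multiplier are unique and Lipschitz, or a reciprocity formula involving an adjoint VI gives the derivative. The bound is attained, for a suitable $E$, on every definable convex body that is not a polytope, and it is false for general $C^\infty$ constraints. Among all convex bodies, only polytopes have no exceptional parameters for any $E$.

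## 1 Introduction

The local sensitivity theory of variational inequalities rests largely on Robinson's strong regularity [14], which was characterized for semidefinite programs in [18]; see [3, 7] for comprehensive accounts. When solutions are not isolated, one can study instead a quantity that is constant on the solution set. The prototype is the optimal gradient of a convex program, whose constancy was observed by Mangasarian [11]. For a VI defined by $x\mapsto q+EG(E^Tx)$ with $G$ strongly monotone, the corresponding invariant is $v=E^Tx$. Pang and Sun [13] proved that over a polyhedron $\{x:Ax\le b\}$, and under a recession condition, $v$ is a locally Lipschitz function of $(q,b)$. They obtained its directional derivatives from an affine VI, and they closed by asking about nonlinear and semidefinite constraints.

No theorem of this kind can hold at every parameter: when the feasible set is a disk, $v$ can vary like the power $2/3$ of the perturbation. This suggests a question that does not seem to have been raised. *How large is the set of parameters at which the invariant has no first-order theory?* Generic results for semialgebraic optimization [2, 6] give smooth dependence of the solution outside a set of codimension one. For the solution this cannot be improved, since even the solution of a linear program jumps across hypersurfaces. The difference between codimensions one and two matters in parametric computation, because a path that crosses a hypersurface still crosses it after a small perturbation. Accordingly, the work on parametric semidefinite programs [1, 8] locates and classifies the singular parameters along a path.

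Our main result, Theorem 5, is that the invariant has no singularities in codimension one. It assumes a continuously differentiable $G$, definable convex constraints, a Slater condition, and the recession condition of [13]. It needs no second-order condition, nondegeneracy, or strict complementarity, and $G$ need not be definable or a gradient. The theorem also computes the derivatives of $v$ on the hypersurfaces where the solution is singular. As a consequence, along any locally Lipschitz definable path of data, almost every shift of $q$ within the range of $E$ makes $v$ locally Lipschitz on the entire path. Theorem 11 shows that the codimension is optimal, and that among convex bodies the conclusions of [13] characterize polytopes.

Among recent pointwise results, [4] characterizes the Lipschitz stability of a unique solution of a regularized least-squares problem. The paper [19] gives conditions for the Lipschitz continuity of the optimal linear image when the data in the loss and the weight of the regularizer vary. Both assume cone reducibility, whereas we allow arbitrary definable convex constraints and perturbations outside the range of $E$.

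Our proofs borrow four ideas. The generic boundary regularity in Lemma 1 is familiar from the construction of Verdier stratifications [10]. The use of mixed partial derivatives of a value function is the reciprocity principle of comparative statics [17]. The reduction to a quadratic objective is a form of Minty's parametrization [12]. The geometric criteria for polytopes are Klee's [9].

## 2 Partial Gradients of Definable Functions

We fix an o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take this word to mean semialgebraic. A larger structure also contains the exponential function and the restrictions of analytic functions to compact boxes. We use the following facts from [5].

- Sets described by first-order formulas in definable data are definable.
- A bounded definable function of one variable has one-sided limits.
- A definable set of measure zero is nowhere dense and has less than full dimension.
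- The domain of a definable map is a finite union of definable $C^2$ manifolds on each of which the map is $C^2$.
- Given finitely many definable subsets of $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into connected definable $C^2$ manifolds, called strata, such that each given set is a union of strata and the frontier of each stratum is a union of strata of lower dimension.

A subset of $\mathbb R^N$ has *codimension at least two* if its Hausdorff dimension is at most $N-2$. Directional derivatives are one-sided and finite. By the second fact, a definable map has them wherever it is locally Lipschitz.

**Lemma 1.** Let $Y\subset\mathbb R^d$ be an open ball, and let $\varphi(\xi,s)$ be a bounded definable $C^1$ function on $Y\times(0,\delta)$. There is a dense open set $Y_0\subseteq Y$ such that $\varphi$ and $\nabla_\xi\varphi$ extend continuously to $Y_0\times[0,\delta)$. Moreover, $\varphi(\bullet,0)$ is $C^1$ on $Y_0$, and its gradient is the boundary value of $\nabla_\xi\varphi$.

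**Proof.** Let $\psi$ be any bounded definable function on $Y\times(0,\delta)$, and put $\psi_0(\xi)\triangleq\lim_{s\downarrow0}\psi(\xi,s)$. For each positive integer $j$, the function
$$\delta_j(\xi)\triangleq\sup\{\,t\le\delta:\ |\psi(\xi,s)-\psi_0(\xi)|\le1/j\ \text{ for all } s\in(0,t)\,\}$$
is positive and definable. Almost every $\xi$ is therefore a point of continuity of $\psi_0$ and of all the $\delta_j$. At such a point,
$$\psi(\xi',s)\to\psi_0(\xi)\quad\text{as }\xi'\to\xi,\ s\downarrow0. \tag{1}$$
The set where (1) fails is definable and has measure zero, so it is nowhere dense.

Apply this to $\varphi$ and to $\partial_i\varphi/(1+|\partial_i\varphi|)$, where $\partial_i=\partial/\partial\xi_i$. We obtain a dense open set $Y_0$ on which $\varphi_0$ is $C^1$, and on which $\varphi$ and $\partial_i\varphi$ have limits in the sense of (1). The limit $\gamma_i(\xi)$ of $\partial_i\varphi$ lies a priori in $[-\infty,\infty]$. By the mean value theorem,
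$$t^{-1}[\,\varphi(\xi+te^i,s)-\varphi(\xi,s)\,]$$
belongs to any prescribed neighborhood of $\gamma_i(\xi)$ when $s$ and $t$ are small. Letting first $s$ and then $t$ tend to zero gives $\gamma_i(\xi)=\partial_i\varphi_0(\xi)$, which is finite. □

The lemma controls every second derivative of a Lipschitz definable function near a generic point of a hypersurface, except the one taken twice in the transversal direction. The next theorem exploits this.

**Theorem 2.** Let $P\subseteq\mathbb R^k$ be open and definable, and let $h(r,p)$ be definable and locally Lipschitz on $U\triangleq\mathbb R^\ell\times P$. Suppose that $g\triangleq\nabla_rh$ exists on $U$ and is Lipschitz in $r$, uniformly on compact subsets of $U$. Then there is a relatively closed definable set $\Sigma\subset U$ of codimension at least two such that each $\bar u=(\bar r,\bar p)\in U\setminus\Sigma$ has one of the following properties.

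(I) Near $\bar u$, the function $h$ is differentiable and its full gradient is Lipschitz.

(II) Near $\bar u$, the map $g$ is Lipschitz. For every direction $u'$, the function $r\mapsto h'((r,\bar p);u')$ is differentiable at $\bar r$, with gradient $g'(\bar u;u')$. Moreover, there is a symmetric matrix $B$ such that
$$g'(\bar u;u'+(r',0))=g'(\bar u;u')+Br'\qquad\text{for all }u',\ r'. \tag{2}$$

In particular, $g$ is locally Lipschitz and directionally differentiable on $U\setminus\Sigma$. There is also a definable set $W\subset P$ of dimension less than $k$ such that (I) holds whenever $\bar u\notin\Sigma$ and $\bar p\notin W$.

**Proof.** The difference quotients of $h$ in $r$ converge to $g$ locally uniformly, so $g$ is continuous. Put $N\triangleq\ell+k$, and define three sets:

- $Z$ is the set of points of $U$ having no neighborhood on which $h$ is $C^2$;
- $X\subseteq Z$ is the set where (I) fails;
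- $X_0\subseteq X$ is the set where both (I) and (II) fail.

These sets are definable, $Z$ and $X$ are closed in $U$, and $\dim Z\le N-1$. Take a stratification compatible with them. Let $\Sigma$ be the union of the strata in $X$ of dimension at most $N-2$; it is closed in $U$.

Let $S\subseteq X$ be a stratum of dimension $N-1$. By the frontier condition, $Z$ coincides with $S$ near each point of $S$. We show that $S$ is everywhere tangent to $\mathbb R^\ell\times\{0\}$, and then that it does not meet $X_0$.

Suppose that the direction of some coordinate $r_i$ is not tangent to $S$ at some point. Nearby, $S$ is a graph $r_i=\zeta(\xi)$, where $\xi$ collects the other coordinates. Use $\xi$ and $s\triangleq r_i-\zeta(\xi)$ as coordinates. Then $h$ is Lipschitz, and it is $C^2$ for $s\ne0$. Apply Lemma 1, on both sides of $S$, to $h$ and to each of its first partial derivatives. Near a suitable point of $S$, it follows that $\nabla_\xi h$ exists and is continuous across $S$, and that $\nabla^2_{\xi\xi}h$ and $\nabla_\xi\partial_sh$ are bounded off $S$. Furthermore, $\partial_sh=g_i$ is continuous, and $\partial_s^2h$ is bounded off $S$ because $g$ is Lipschitz in $r$. Thus $\nabla h$ is continuous and has a bounded derivative off the hyperplane $s=0$, so it is Lipschitz. This property is preserved by the $C^2$ change of coordinates, which contradicts $S\subseteq X$.

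Hence $S$ is tangent to $\mathbb R^\ell\times\{0\}$ everywhere. Locally it is a graph $p_j=\zeta(\xi)$, where $\xi$ includes $r$ but $\zeta$ does not depend on $r$. Use $\xi$ and $s\triangleq p_j-\zeta(\xi)$ as coordinates. This change acts on $p$ alone, so it affects neither the identity $g=\nabla_rh$ nor property (II). By Lemma 1, near a suitable point $\bar u\in S$ each first partial derivative $\partial_ah$, including $\partial_sh$, has $C^1$ boundary values $\psi_a^\pm(\xi)$ from the two sides, and
$$\partial_ag=\nabla_r\partial_ah\ \longrightarrow\ \nabla_r\psi_a^\pm\qquad\text{as }s\to0^\pm,$$
locally uniformly in $\xi$. The continuous map $g$ thus has a bounded derivative off $S$, so it is Lipschitz near $\bar u$. For a direction $u'=(\xi',s')$ with $\pm s'>0$, integration along the ray gives
$$h'((\xi,0);u')=\sum_a u'_a\,\psi_a^\pm(\xi),\qquad g'((\xi,0);u')=\sum_a u'_a\,\nabla_r\psi_a^\pm(\xi).$$
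By the Lipschitz continuity of $h$ and $g$, these formulas also hold for $s'=0$, with either sign. They yield (II) at $\bar u$. The matrix $B$ is symmetric because it is a limit of the matrices $\nabla^2_{rr}h$. Since $X_0$ is a union of strata, $S\cap X_0=\emptyset$.

We have shown that $X_0\subseteq\Sigma$. Finally, the projection of each such $S$ to $P$ has constant rank $k-1$. We take $W$ to be the union of the images. □

## 3 Strongly Monotone Composite VIs

Let $\Gamma\subseteq\mathbb R^n\times\mathbb R^m$ be a closed convex set, and put
$$K(b)\triangleq\{x:(x,b)\in\Gamma\},\qquad \mathcal D\triangleq\operatorname{int}\{b:K(b)\ne\emptyset\}.$$
This covers convex inequalities $c(x)\le b$ and linear matrix inequalities $\mathcal Ax\preceq b$; for these, $b\in\mathcal D$ is the Slater condition. We allow $m=0$, in which case the feasible set is a fixed set $K$. The VI $(q,b)$ is to find $x\in K(b)$ such that
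$$(y-x)^T[\,q+EG(E^Tx)\,]\ge0,\qquad\forall\,y\in K(b).$$
Its solution set is denoted by $\mathrm{SOL}(q,b)$. A vector $\lambda$ is a multiplier for a solution $x$ if
$$(y-x)^T[\,q+EG(E^Tx)\,]+\lambda^T(\widehat b-b)\ge0,\qquad\forall\,(y,\widehat b)\in\Gamma. \tag{3}$$
For the constraints just mentioned, these are the usual Karush-Kuhn-Tucker multipliers. We assume the following.

(A1) $\Gamma$ is definable and $\mathcal D\neq\emptyset$.

(A2) $E$ is an $n\times\ell$ matrix of rank $\ell$, and $K_\infty\cap\ker E^T=\{0\}$, where $K_\infty$ is the common recession cone of the nonempty sets $K(b)$.

(A3) $G:\mathbb R^\ell\to\mathbb R^\ell$ is continuously differentiable and strongly monotone.

The rank condition is a normalization, obtained by compressing $G$ to the range of $E^T$. We shall see that for $b\in\mathcal D$ the set $E^T\mathrm{SOL}(q,b)$ is a singleton $\{v(q,b)\}$, and that the multiplier set $\Lambda(q,b)$ does not depend on the solution.

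**Example 3.** Let $K$ be the unit disk, which is described by a $2\times2$ linear matrix inequality. Let $E=(1,0)^T$ and $G(v)=v$. The solution jumps from one semicircle to the other as $q$ crosses the segment $\{|q_1|<1,\ q_2=0\}$. For $q=(q_1,-\tau)$ with $\tau>0$, the invariant solves
$$v+q_1+\frac{\tau v}{\sqrt{1-v^2}}=0.$$
If $|q_1|<1$, it has the finite right derivative $q_1/\sqrt{1-q_1^2}$ at $\tau=0$. At the endpoint $q_1=-1$, however, $1-v\sim(\tau^2/2)^{1/3}$. □

A VI has no value function to which Theorem 2 could be applied. We therefore compare it with a quadratic model, in enough generality for later use. Consider the inclusion
$$0\in E(p)\,[\,r+H(E(p)^Tx,p)\,]+\partial_xf(x,p) \tag{4}$$
and the function
$$h(r,p)\triangleq\min_x\ \Big\{f(x,p)+r^TE(p)^Tx+\tfrac12\|E(p)^Tx\|^2\Big\}. \tag{5}$$

**Proposition 4.** Let $P\subseteq\mathbb R^k$ be open and definable, and put $U=\mathbb R^\ell\times P$. Let $E:P\to\mathbb R^{n\times\ell}$ and $f:\mathbb R^n\times P\to\mathbb R\cup\{\infty\}$ be definable, with each $f(\bullet,p)$ proper and convex. Suppose that the minimum in (5) is always attained and that $h$ is locally Lipschitz on $U$. Let $H:U\to\mathbb R^\ell$ be $C^1$ and strongly monotone in its first argument with modulus $\varsigma>0$.

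(a) For each $(r,p)\in U$, the inclusion (4) is solvable, and $E(p)^Tx$ has the same value $v(r,p)$ for all solutions.

(b) The function $h$ satisfies the hypotheses of Theorem 2. With $g=\nabla_rh$, the map
$$\Psi(\rho,p)\triangleq\big(\rho+g(\rho,p)-H(g(\rho,p),p),\ p\big)$$
is a homeomorphism of $U$, and $v\circ\Psi=g$. The solutions of (4) at $\Psi(u)$ are the minimizers in (5) at $u$.

(c) The set $\Psi(\Sigma)$ is closed in $U$ and has codimension at least two. Outside it, $v$ and $\Psi^{-1}$ are locally Lipschitz and directionally differentiable.

**Proof.** Let $T_p$ be the monotone operator on $\mathbb R^\ell$ with graph
$$\{\,(E(p)^Tx,z):\ E(p)z\in\partial_xf(x,p)\,\}.$$
The optimality condition for (5) is (4) with $H$ replaced by the identity. Hence $I+T_p$ is onto, and $T_p$ is maximal monotone. Consequently $H(\bullet,p)+T_p$ is maximal and strongly monotone. Its inverse is therefore defined everywhere and is Lipschitz with modulus $1/\varsigma$; see [16, Chapter 12]. This proves (a), with $v(r,p)=(H(\bullet,p)+T_p)^{-1}(-r)$.

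The vector $(I+T_p)^{-1}(-r)$ is a supergradient of the concave function $h(\bullet,p)$ at $r$, and it is nonexpansive in $r$. It is thus the gradient $g(r,p)$. So Theorem 2 applies, and its proof shows that $g$ is continuous.

If $(r,p)=\Psi(\rho,p)$ and $g=g(\rho,p)$, then $r+H(g,p)=\rho+g$. It follows that $v(r,p)=g$ and that the two problems have the same solutions. Interchanging the roles of $H$ and the identity shows that $\Psi$ is bijective, with
$$\Psi^{-1}(r,p)=\big(r+H(v(r,p),p)-v(r,p),\ p\big). \tag{6}$$
For any $(r',p')\in U$, compare $v(r',p')$ with $v(\Psi(\rho,p'))=g(\rho,p')$. Since $v$ is Lipschitz in its first argument,
$$\begin{aligned}\|v(r',p')-v(r,p)\|\le{}&\varsigma^{-1}\big[\,\|(r',p')-(r,p)\|+\|\Psi(\rho,p')-\Psi(\rho,p)\|\,\big]\\&+\|g(\rho,p')-g(\rho,p)\|.\end{aligned} \tag{7}$$
Thus $v$ is continuous, and by (6) so is $\Psi^{-1}$. This proves (b).

The set $\Sigma$ is a finite union of manifolds of codimension at least two on each of which $g$, and hence $\Psi$, is $C^1$. Together with (b), this gives the first assertion of (c).

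Let $\bar u\notin\Sigma$. Then $g$ and $\Psi$ are Lipschitz and directionally differentiable near $\bar u$. By (7) and (6), $v$ and $\Psi^{-1}$ are Lipschitz near $\Psi(\bar u)$; in particular, $\Psi'(\bar u;\bullet)$ is injective. The difference quotients of $\Psi^{-1}$ at $\Psi(\bar u)$ in a direction $u'$ are bounded, and every cluster point $a$ satisfies $\Psi'(\bar u;a)=u'$. Hence they converge. The chain rule for $v=g\circ\Psi^{-1}$ completes the proof. □

We return to the VI $(q,b)$. Fix $(q,b)$, and let $J$ be the Jacobian matrix of $G$ at $\bar v\triangleq v(q,b)$. The *adjoint VI* has the same constraints and the same $E$, with $G$ replaced by the strongly monotone affine map
$$G_*(y)\triangleq G(\bar v)+J^T(y-\bar v).$$
Denote its solution and multiplier sets by $\mathrm{SOL}_*$ and $\Lambda_*$. For a direction $(q',b')$ and $r\in\mathbb R^\ell$, put
$$\theta(r;q',b')\triangleq\min_{x\in\mathrm{SOL}_*(q+Er,\,b)}(q')^Tx\ -\min_{\lambda\in\Lambda_*(q+Er,\,b)}(b')^T\lambda.$$
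The second minimum is the analogue of the quantity $\theta_{\min}$ in [13]. The definition of $\theta$ keeps $b$ fixed and moves $q$ only within the range of $E$.

**Theorem 5.** Assume (A1)–(A3). There is a relatively closed set $\Sigma_G\subset\mathbb R^n\times\mathcal D$ of codimension at least two, definable if $G$ is, outside which $v$ is locally Lipschitz and directionally differentiable. At each $(q,b)\in(\mathbb R^n\times\mathcal D)\setminus\Sigma_G$, one of the following statements holds.

(a) Near $(q,b)$, the solution and the multiplier are unique, Lipschitz, and directionally differentiable.

(b) For every direction $(q',b')$, the function $\theta(\bullet;q',b')$ is differentiable at $0$, and
$$v'(q,b;q',b')=\nabla_r\,\theta(0;q',b'). \tag{8}$$

Moreover, there is a definable set $W\subset\ker E^T\times\mathcal D$ of less than full dimension, independent of $G$, with the following property. Statement (a) holds whenever $(q,b)\notin\Sigma_G$ and $(z,b)\notin W$, where $z$ is the orthogonal projection of $q$ onto $\ker E^T$.

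**Proof.** Write $q=Er+z$ with $z\in\ker E^T$, and identify $(q,b)$ with $(r,p)$, where $p=(z,b)$. Let $f(x,p)$ equal $z^Tx$ on $K(b)$ and $\infty$ elsewhere, and let $H=G$. Then (4) is the VI $(q,b)$, and
$$h(q,b)=\min_{x\in K(b)}\ q^Tx+\tfrac12\|E^Tx\|^2.$$
By (A2), this program has bounded level sets, so its minimum is attained. The function $h$ is concave in $q$, convex in $b$, and finite on $\mathbb R^n\times\mathcal D$. Such a function is locally Lipschitz, and its directional derivative is the sum of its two partial directional derivatives [15, Theorems 35.1 and 35.6]. Proposition 4 now gives the first assertion, with $\Sigma_G\triangleq\Psi(\Sigma)$.

By conjugate duality, the superdifferential of $h$ in $q$ is the set of minimizers. For any minimizer $x$, the vector $-\lambda$ is a subgradient of $h$ in $b$ if and only if $(x,b)$ minimizes $q^Ty+\frac12\|E^Ty\|^2+\lambda^T\widehat b$ over $(y,\widehat b)\in\Gamma$. This is condition (3) for the quadratic model. The model at $u$ and the VI at $\Psi(u)$ have the same solutions, and their defining maps take the same value at these solutions. Hence
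$$\partial_qh(u)=\mathrm{SOL}(\Psi(u)),\qquad\partial_bh(u)=-\Lambda(\Psi(u)), \tag{9}$$
where $\partial_q$ denotes the superdifferential. These sets are nonempty and compact.

Let $(q,b)=\Psi(\bar u)$ with $\bar u=(\bar\rho,\bar p)\notin\Sigma$. If $\bar u$ has property (I), then (9) and Proposition 4(c) give (a). The assertion about $W$ follows from Theorem 2, since $h$ does not involve $G$ and $\Psi$ preserves $p$.

Suppose that $\bar u$ has property (II), and let $u'=(q',b')$. By (6), $v(r,p)=g(r+G(v)-v,p)$. Differentiating this identity and using (2), we find that $v'\triangleq v'(q,b;q',b')$ satisfies
$$[\,I+B(I-J)\,]\,v'=g'(\bar u;u'). \tag{10}$$

Let $\Psi_*$ be the homeomorphism belonging to $G_*$. Since $G_*(\bar v)=G(\bar v)$, we have $\Psi_*(\bar u)=(q,b)$. Write $\Psi_*^{-1}(q+Er,b)=(\rho(r),\bar p)$. By (2), the Lipschitz map $g(\bullet,\bar p)$ is differentiable at $\bar\rho$ with derivative $B$. So the first component of $\Psi_*(\bullet,\bar p)$ has derivative $I+(I-J^T)B$ there. Because $\Psi_*^{-1}$ is locally Lipschitz, this matrix is nonsingular, and $\rho$ is differentiable at $0$ with derivative $[I+(I-J^T)B]^{-1}$.

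Formula (9) for the adjoint VI says that
$$\theta(r;q',b')=h'((\rho(r),\bar p);u').$$
Property (II), the chain rule, and the symmetry of $B$ give
$$\nabla_r\theta(0;q',b')=[\,I+B(I-J)\,]^{-1}g'(\bar u;u').$$
Comparison with (10) proves (8). □

In Example 3, take $q=(q_1,0)$ with $|q_1|<1$, and $q'=(0,-1)$. Then $\theta(r)=-\sqrt{1-(q_1+r)^2}$ for small $r$, and (8) recovers the derivative found there. The next example shows why a formula of this kind is needed. Along an entire hypersurface, the first and second derivatives of the data at the solution may fail to determine $v'$.

**Example 6.** Let $K=\{x\in\mathbb R^3:(x_2-ax_1)^4\le x_3\le1\}$, where $a$ is a constant. Let $E=(1,0,0)^T$ and $G(v)=v$. For $q_3>0$ and small $q_2$, the unique solution satisfies
$$v=x_1=-q_1-aq_2,\qquad x_2-ax_1=-\left(\frac{q_2}{4q_3}\right)^{1/3}.$$
Thus (a) fails on the half-plane $\{q_2=0,\ q_3>0\}$. There the active constraint has gradient $(0,0,-1)$ and zero Hessian, whatever the value of $a$. Yet $v'=-q_1'-aq_2'$ depends on $a$. Formula (8) gives this value, because $\theta(r)=-(q_1'+aq_2')(q_1+r)$. □

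### A parametric extension

Proposition 4 allows all the data to vary, and only the $\ell$ parameters $r$ need to be free. For instance, it applies to the VI with feasible set $K(p)$ and map
$$x\mapsto q(p)+E(p)\,[\,r+H(E(p)^Tx,p)\,],$$
provided that the sets $K(p)$ are nonempty, compact, and convex, and that $K$, $q$, and $E$ are definable and locally Lipschitz ($K$ in the Hausdorff distance). Indeed, the attainment and the local Lipschitz continuity in (5) are then immediate. For a single parameter we obtain the following consequence.

**Corollary 7.** Under the assumptions of Proposition 4, let $P$ be an interval. For all $r$ outside a set of Hausdorff dimension at most $\ell-1$, the map $v(r,\bullet)$ is locally Lipschitz and has both one-sided derivatives at every point of $P$. In particular, under (A1)–(A3), this holds for $\tau\mapsto v(q(\tau)+Er,b(\tau))$ along any given locally Lipschitz definable path $(q(\tau),b(\tau))$ in $\mathbb R^n\times\mathcal D$.

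**Proof.** The set $\Psi(\Sigma)\subset\mathbb R^\ell\times P$ has Hausdorff dimension at most $\ell-1$, and so has its projection to $\mathbb R^\ell$. For the last assertion, let $f(x,\tau)$ equal $q(\tau)^Tx$ on $K(b(\tau))$ and $\infty$ elsewhere. The function (5) is then a composition of locally Lipschitz maps, by the proof of Theorem 5. □

## 4 An Application: Smooth Convex Programs and the Support Vector Machine

For convex programs with affine conic constraints, Theorem 2 applies to Mangasarian's invariant without any composite structure.

**Corollary 8.** Let $\vartheta:\mathbb R^n\to\mathbb R$ be convex and definable, with a locally Lipschitz gradient. Let $K(b)=\{x:b-Ax\in\mathcal C\}$, where $\mathcal C$ is closed, convex, and definable. Suppose that these sets are bounded and that $\mathcal D\ne\emptyset$. Let $w(q,b)$ be the common value of $q+\nabla\vartheta(x)$ over the minimizers of $q^Tx+\vartheta(x)$ on $K(b)$. Then $w$ is locally Lipschitz and directionally differentiable outside a relatively closed definable subset of $\mathbb R^n\times\mathcal D$ of codimension at least two.

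**Proof.** Boundedness implies that $A$ has full column rank and that the sets $K(b)$ are locally uniformly bounded. Write $b=Ar+z$ with $z\in\ker A^T$, and put $p=(q,z)$. Since $K(b)=r+K(z)$, the optimal value is
$$h(r,p)=\min_{x\in K(z)}\ q^T(x+r)+\vartheta(x+r).$$
As a finite concave-convex function of $(q,b)$, it is locally Lipschitz. Inserting a minimizer for $r$ into the problem for $r'$ gives
$$h(r',p)\le h(r,p)+w(q,b)^T(r'-r)+L\|r'-r\|^2,$$
with $L$ uniform on compact sets. A convex function with these quadratic upper bounds is differentiable, and its gradient is Lipschitz with modulus $2L$. Hence $w=\nabla_rh$, and Theorem 2 applies. □

The same argument treats support vector regression with a squared loss:
$$\underset{\omega,\ \beta}{\text{minimize}}\quad C(p)\sum_{i=1}^m\max\big\{|\omega^Tx^i(p)+\beta-y_i|-\varepsilon(p),\,0\big\}^2+R(\omega,p).$$
Assume that $C>0$, $\varepsilon\ge0$, the features $x^i$, and the penalty $R$ are definable and locally Lipschitz, with $p$ in an open set. Assume also that $R$ is convex and coercive in $\omega$, locally uniformly in $p$. Weighted sums of group norms and nuclear norms that are themselves norms are admissible penalties.

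The minimizers are locally bounded, so the optimal value $h(y,p)$ is locally Lipschitz. It is convex in $y$ and has quadratic upper bounds as above. Its gradient in $y$ is $-2Ce$, where $e$ is the vector of signed training errors in excess of $\varepsilon$. By Theorem 2, $e$ is locally Lipschitz and directionally differentiable in $(y,p)$ outside a set of codimension at least two. In particular, for a scalar hyperparameter $p$ and almost every response vector $y$, these properties hold at every value of $p$.

## 5 Sharpness

Throughout this section, $m=0$ and $G$ is the identity. A *convex body* is a compact convex set with nonempty interior. For $x\in K$, let $C_x\triangleq\mathbb R_+(K-x)$ be the cone of feasible directions. We first show that a tangent direction that is not feasible produces a singularity.

**Lemma 9.** Let $K\subset\mathbb R^n$ be compact and convex, let $\bar x\in K$, and let $d$ be a unit vector in $(\operatorname{cl}C_{\bar x})\setminus C_{\bar x}$. Let the columns of $E$ be an orthonormal basis of $d^\perp$, and put $q=-EE^T\bar x$. Then
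$$\lim_{\tau\downarrow0}\ \tau^{-1}\|v(q-\tau d)-v(q)\|=\infty.$$

**Proof.** We have $v(q)=E^T\bar x$. Let $x^\tau$ be a solution for $q-\tau d$, and put $z^\tau\triangleq\tau^{-1}E^T(x^\tau-\bar x)$. Then
$$(y-x^\tau)^T(Ez^\tau-d)\ge0,\qquad\forall\,y\in K.$$
If the conclusion fails, then along some sequence $\tau\downarrow0$ we have $z^\tau\to z$ and $x^\tau\to x^0\in K$, with $E^Tx^0=E^T\bar x$. Hence $x^0=\bar x+td$, and $t\le0$ because $d\notin C_{\bar x}$. Passing to the limit gives
$$(y-\bar x)^T(Ez-d)\ge-t\ge0,\qquad\forall\,y\in K.$$
Since $d\in\operatorname{cl}C_{\bar x}$, it follows that $d^T(Ez-d)\ge0$. But this number is $-1$. □

The next criterion goes back to Klee [9]; we include a short proof.

**Lemma 10.** A compact convex set $K$ is a polytope if all its cones $C_x$ are closed.

**Proof.** We use induction on $\dim K$, the case of dimension zero being trivial. Fix $x\in K$. For $d\in C_x$ and small $\epsilon>0$, the cone of feasible directions of $C_x$ at $d$ is $C_x+\mathbb Rd=C_{x+\epsilon d}$, which is closed. Closedness of all cones of feasible directions passes to intersections with affine subspaces. Unless $C_x$ is a subspace, it is the sum of its lineality space and the cone over a compact affine section of dimension less than $\dim K$. That section is a polytope by induction. In either case $C_x$ is polyhedral.

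Choose generators $d^i$ of $C_x$ with $x+d^i\in K$. The convex hull of $x$ and the points $x+d^i$ coincides with $x+C_x$ near $x$, and therefore so does $K$. Thus some neighborhood of $x$ contains no extreme point of $K$ other than possibly $x$. By compactness, $K$ has finitely many extreme points. □

We also use Klee's projection theorem [9]: if $2\le j\le n$ and all orthogonal projections of a compact convex subset of $\mathbb R^n$ onto $j$-dimensional subspaces are polytopes, then the set is a polytope.

**Theorem 11.** Let $K\subset\mathbb R^n$ be a convex body, let $G$ be the identity, and fix $1\le\ell\le n-1$. The following statements are equivalent.

(a) $K$ is a polytope.

(b) For every $n\times\ell$ matrix $E$ of rank $\ell$, the invariant $v$ is locally Lipschitz on $\mathbb R^n$.

(c) For every such $E$, the invariant $v$ is directionally differentiable on $\mathbb R^n$.

If $K$ is definable and is not a polytope, then for some such $E$, both properties fail at every point of a manifold of dimension $\ell-1$. For $\ell=n-1$, the set of failure therefore has codimension exactly two.

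**Proof.** Under (a), $v$ is piecewise linear [13, Section 2], so (b) and (c) hold.

Suppose that $K$ is not a polytope. By Klee's theorem, there is an $n\times(\ell+1)$ matrix $Q$ with orthonormal columns such that the convex body $Q^TK$ is not a polytope. The problem on $K$ with data $(Q\widehat q,Q\widehat E)$ has the same invariant as the problem on $Q^TK$ with data $(\widehat q,\widehat E)$. We may therefore assume that $n=\ell+1$. Lemmas 10 and 9 then show that (b) and (c) fail.

Now let $K$ also be definable, and stratify its boundary. The strata of dimension $n-1$ are relatively open, and their union is dense in the boundary. If the second fundamental form vanished on all of them, finitely many supporting hyperplanes would cover the boundary, and $K$ would be a polytope. Hence, near some boundary point, $K=\{c\le0\}$ with $c$ of class $C^2$ and $\nabla c\ne0$, and at that point some unit vector $d$ satisfies
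$$d^T\nabla c=0,\qquad d^T(\nabla^2c)\,d>0.$$
The vectors $\nabla c$ and $(\nabla^2c)d$ are linearly independent there. So the equations $c=0$ and $d^T\nabla c=0$ define locally a $C^1$ manifold of dimension $n-2$, to which $d$ is not tangent. At each nearby point of this manifold, $d$ is a tangent direction of $K$ that is not feasible. With $E$ as in Lemma 9, the map $x\mapsto-EE^Tx$ embeds a piece of the manifold, and Lemma 9 applies at every point of the image. The last assertion follows from Theorem 5. □

Definability cannot be replaced by smoothness.

**Example 12.** Choose a $C^\infty$ function $\eta$ with compact support in $(0,1)$ such that $\eta(1/2)>0$ and $|\eta|,|\eta'|,|\eta''|\le1/10$. Put
$$a(y,s)\triangleq1+\sum_{j\ge1}\eta(s-j)\sin(j^3y).$$
For $t>0$, let $\psi(y,t)\triangleq e^{-s}a(y,s)$ with $s=1/t$. For $t\le0$, let $\psi\triangleq0$. For large $s$, each derivative of $\psi$ is bounded by a polynomial in $s$ times $e^{-s}$, so $\psi$ is $C^\infty$. Moreover,
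$$\psi_t=s^2e^{-s}(a-a_s),\qquad\psi_{tt}=s^4e^{-s}(a-2a_s+a_{ss})-2s^3e^{-s}(a-a_s).$$
Hence, for large $s$ and uniformly in $y$,
$$\psi_{tt}\ge\tfrac12s^4e^{-s},\qquad\psi_{yt}=O(s^5e^{-s}),\qquad\psi_{yy}=O(s^6e^{-s}).$$
It follows that $\frac12y^2+\psi(y,t)$ is convex on a half-plane $t<2t_0$, for some $t_0>0$. The convex body
$$K\triangleq\{\,(y,t,z):\ \tfrac12y^2+\psi(y,t)\le z\le1,\ \ |t|\le t_0\,\}$$
is thus given by $C^\infty$ constraints that are convex on an open half-space containing $K$ and that satisfy the Slater condition.

Let $E=(1,0,0)^T$, and let $q=(q_1,0,q_3)$ with $|q_1|<1$ and $q_3>0$. Since $\psi\ge0$, we have $v(q)=\bar y\triangleq-q_1/(1+q_3)$. Put $t_j\triangleq1/(j+\frac12)$. By the intermediate value theorem, there is a $y_j$ such that
$$(1+q_3)(y_j-\bar y)+q_3\,\psi_y(y_j,t_j)=0.$$
Then $y_j-\bar y=O(j^3e^{-j})$. The numbers $\tau_j\triangleq q_3\psi_t(y_j,t_j)$ are positive and tend to zero. For large $j$, the point of the lower boundary of $K$ above $(y_j,t_j)$ satisfies the optimality conditions for $q-\tau_je^2$. Hence $v(q-\tau_je^2)=y_j$, and for some constant $\kappa>0$,
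$$\frac{|y_j-\bar y|}{\tau_j}=\frac{|\psi_y(y_j,t_j)|}{(1+q_3)\,\psi_t(y_j,t_j)}\ \ge\ \kappa\,j\,|\cos(j^3y_j)|.$$
Now $j^3(y_j-\bar y)\to0$. The sequence $\cos(j^3\bar y)$ cannot tend to zero, for otherwise the double-angle formula would make its subsequence $\cos(8j^3\bar y)$ tend to one. So the difference quotients are unbounded. Thus $v$ is neither locally Lipschitz nor directionally differentiable at any point of a two-dimensional set in $\mathbb R^3$. □

Although $H$ in (4) need not be a gradient, the subdifferential there cannot be replaced by an arbitrary definable monotone map.

**Example 13.** The polynomial map $T(x)=(x_1+x_2^2,\ x_2^3)$ is monotone, since its Jacobian matrix is positive semidefinite everywhere. With $E=(1,0)^T$, the equation $q+EE^Tx+T(x)=0$ has the invariant
$$v=-\tfrac12\big(q_1+|q_2|^{2/3}\big),$$
which is singular along the whole line $q_2=0$. □

**Closing remarks.** Theorem 5 bounds the dimension of the exceptional set, but it gives no test for whether a given parameter belongs to that set. It also says nothing about the rate at which the Lipschitz modulus grows as the set is approached. For semidefinite constraints, it would be useful to describe the exceptional set through the ranks of the solutions and multipliers.
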